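# Optimal Bi-metric Similarity Search from Any Proxy Index

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bi-metric framework of Xu, Silwal and Indyk, a nearest neighbor index is built with a cheap metric $d$, and answers must be $(1+\varepsilon)$-accurate for an expensive metric $D$ with $d\le D\le Cd$. Their main theorem covers two data structures. The better one calls $D$ at most $C^{O(\lambda)}\log\Delta+(C/\varepsilon)^{O(\lambda)}$ times, where $\lambda$ is the doubling dimension and $\Delta$ the aspect ratio. We give one linear-size index that extends their theorem to every algorithm for general metrics, with no logarithmic loss. It makes at most $(12C/\varepsilon)^\lambda$ calls, and we show that $\frac23(C/\varepsilon)^\lambda-1$ are necessary. On each individual input, it touches at most one point more than any algorithm that tolerates a constant factor more distortion. We also answer their question about locality sensitive hashing (LSH). A sublinear worst-case bound is impossible, but a black-box reduction gives query time $\tilde O(M^{1-\rho}n^\rho)$. Here $\rho$ is the LSH exponent and $M$ is the cost of the input for the best such tolerant algorithm.

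## 1 Introduction

A similarity search system stores a set $P$ of $n$ items and, for a query $q$, looks for the closest one. When distances come from a large learned model $D$, evaluating them dominates the cost. The usual remedy is to shortlist items with a small model $d$ and re-rank them with $D$. If the models agree up to a factor $C$, a shortlist of fixed length guarantees only a $C$-approximation.

Xu, Silwal and Indyk [20] showed how to reach $1+\varepsilon$ while still building the index from $d$ alone. For $\mathtt{Alg}\in\{\text{DiskANN},\text{Cover Tree}\}$, their main theorem bounds the number of calls to $D$ by $\tilde O(Q_{\mathtt{Alg}}(\varepsilon/C))$. Here $Q_{\mathtt{Alg}}(\varepsilon)$ is the single-metric query cost at accuracy $1+\varepsilon$, and $\tilde O$ hides factors of $\log\Delta$. For Cover Tree they obtain $O(n)$ space and $C^{O(\lambda)}\log\Delta+(C/\varepsilon)^{O(\lambda)}$ calls, which to our knowledge is the best previous bound. Three issues remain:

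1. The theorem concerns two particular data structures. Its authors ask whether others, notably LSH, fit the framework.
2. The bound grows with $\Delta$, has an unspecified exponent, and comes with no lower bound.
3. It says nothing when $\lambda$ is large, even for easy queries.

**Our results.** We address all three. An algorithm *touches* a point other than $q$ if that point occurs in one of its calls to $D$.

**Theorem 1.1** (Summary, see Theorems 3.2, 3.7 and 4.1). *Every dataset has an index of size $O(n)$, built from $d$ without knowing $C$ or $\varepsilon$, with the following properties. Given $q$, $C$ and $\varepsilon\in(0,1]$, a deterministic search returns a $(1+\varepsilon)$-approximate nearest neighbor under $D$, using $K$ calls of the form $D(q,\cdot)$.*

1. *$K\le Q_{\mathtt{Alg}}(\varepsilon/4C)+1$ for every general-metric algorithm $\mathtt{Alg}$, where $Q_{\mathtt{Alg}}$ is its worst-case query cost on this dataset.*
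2. *$K\le(12C/\varepsilon)^\lambda$. If $C>1+\varepsilon$, every algorithm needs $\frac23(C/\varepsilon)^\lambda-1$ calls in the worst case.*
3. *$K\le T+1$, where $T$ is the number of points touched on this input by any algorithm that is $(1+\varepsilon)$-accurate for all metrics between $d/3$ and $6Cd$.*
4. *Any $c$-approximate data structure for $d$, with space $S(n)$ and query time $Q(n)$, can be attached as a black box. The space becomes $O(S(n)\log n)$ and the total query time $\tilde O(M(Q(n)+K))$. Here $M$ is at most the bound of item 3, with $O(c)$ in place of the constants $3$ and $6$. With LSH, a variant makes at most $M$ calls and runs in time $\tilde O(M^{1-\rho}n^\rho)$.*

Items 1–3 extend to $k$ nearest neighbors at an additive cost of $O(k)$ calls. Against exact competitors, the constants $(3,6)$ in item 3 can be brought arbitrarily close to $(1,3)$, and neither limit can then be lowered (Theorem 4.2). The dependence on the input in item 4 is necessary: a Euclidean proxy in $O(\log n)$ dimensions can force $\Omega(n)$ calls for any approximation factor below $C$.

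Our search evaluates $d(q,\cdot)$. The model and experiments of [20] allow this, although the algorithms analyzed there do not use it. Appendix A treats the case without such evaluations. There we replace $C^{O(\lambda)}\log\Delta$ by $(16C)^\lambda\log_2 n$ and prove a nearly matching lower bound. Our preprocessing uses $O(n^2)$ proxy evaluations, which we have not optimized. We report no experiments.

### 1.1 Related Work

**Search in doubling metrics.** The bounds of [20] build on [4, 13]. For a single metric, the aspect ratio was removed in [7, 12, 14], and for graph indices in [9]. Arya et al. [2] give space–time tradeoffs when auxiliary points may be stored. Our worst-case lower bounds adapt the hidden-point arguments of [12, 14].

**Search with proxy metrics.** Seidl and Kriegel [18] minimize the number of candidates in exact search when the proxy serves only as a lower bound. Ciaccia and Patella [6] query a metric tree with a distance other than the one that built it. Pradhan, Bhattacharya and Jaiswal [17] study clustering in the framework of [20], including $\Omega(n)$ lower bounds for beating the factor $C$.

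**Lipschitz optimization.** Probing where the current lower bound is smallest is the rule of Piyavskii [16] and Shubert [19]. Munos [15] studies a hierarchical version. Bachoc, Cesari and Gerchinovitz [3] prove instance-dependent bounds for certified optimization using packings and local perturbations, with a gap exponential in the dimension; see also [21]. We borrow these ideas. Here the perturbations must be entire metrics, the comparison must be dimension-free, and the search must avoid reading the dataset. Instance optimality and our notion of an approximate top-$k$ answer come from [8].

## 2 Preliminaries

**Problem formulation:** Let $d$ and $D$ be metrics on $X$, and let $P\subseteq X$ have $n$ points. Preprocessing sees only $d$. A query may use both metrics and is charged for calls to $D$. We assume $q\notin P$, since otherwise the proxy alone identifies the nearest neighbor. Running times count each distance evaluation as one step.

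Write $f(x)=D(q,x)$, and let $r>0$ be the $k$-th smallest value of $f$ on $P$. A $k$-element set $Y\subseteq P$ is *$(1+\varepsilon)$-accurate* if $f(y)\le(1+\varepsilon)f(p)$ for all $y\in Y$ and $p\in P\setminus Y$. For $k=1$ this is the usual approximate nearest neighbor.

**Assumptions about metrics:** As in [20], for a known $C\ge1$,

$$d(x,y)\le D(x,y)\le C\,d(x,y)\qquad\text{for all }x,y\in X.\tag{1}$$

In particular, $|f(x)-f(y)|\le C\,d(x,y)$. For $p\in P$, let $B(p,t)=\{x\in P:d(p,x)\le t\}$. The doubling dimension of $P$ is at most $\lambda$ if each such ball is covered by $2^\lambda$ balls of half its radius. By iteration, a ball of radius $t$ is covered by $(2t/t')^\lambda$ balls of radius $t'\le t$.

We compare against two kinds of algorithms. Each may be randomized, with success probability at least $\beta$ on every permitted input. Theorem 1.1 states its comparisons for $\beta=1$.

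**Definition 2.1.** A *general-metric algorithm* preprocesses $(P,d)$ arbitrarily and learns about a query only through its distances to data points. It must handle every query whose distances extend $(P,d)$ to a metric space. DiskANN with slow preprocessing and Cover Tree are examples.

**Definition 2.2.** For $a,b\ge1$, an *$(a,b,\eta)$-competitor* knows $(X,d)$, $P$ and $q$, and may call the expensive metric on any pair. It must return a $(1+\eta)$-accurate answer for every metric $D'$ with $d/a\le D'\le bCd$. Its *cost* is the expected number of points it touches when $D'=D$.

A competitor may be tailored to the true $D$. Its cost is at most its expected number of calls if they all involve $q$, and at most twice that number in general.

**Lemma 2.3.** *Let $I_0,\dots,I_N$ be distance oracles, and let $Z_1,\dots,Z_N$ be disjoint sets of points not containing the query. Suppose that $I_j$ agrees with $I_0$ on all pairs avoiding $Z_j$, and that every correct output for $I_j$ meets $Z_j$. If an algorithm succeeds with probability $\beta$ on each $I_j$, then on $I_0$ it touches or outputs a point in at least $\beta N$ of the sets, in expectation.*

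*Proof.* Fix the random bits. If the run on $I_0$ neither touches nor outputs a point of $Z_j$, then the run on $I_j$ is identical and fails. This has probability at most $1-\beta$. Sum over $j$. ∎

## 3 Theoretical analysis

We run a best-first search over a hierarchy of cells. We pay for a call only when the chosen cell is small compared with its distance to the query and to every earlier call. This keeps the called points far apart, and an adversary could hide a better neighbor near any one of them. The calls thus form a lower bound certificate against other algorithms. Section 3.1 proves this, and Section 3.2 applies the same certificate to the running time.

### 3.1 The number of expensive calls

#### 3.1.1 Preliminaries for the search

The index is a variant of the cover tree [4] and the greedy tree [5].

**Lemma 3.1.** *With $O(n^2)$ evaluations of $d$ one can compute scales $\sigma:P\to(0,\infty]$ and a binary tree of cells, stored in $O(n)$ words. A cell is a subset of $B(p,\theta)$ containing $p$, with designated center $p$ and radius $\theta$. The root is $P$, and the leaves are singletons of radius $0$. Moreover:*

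- **(T1)** *$d(x,y)\ge\min\{\sigma(x),\sigma(y)\}$ for distinct $x,y\in P$.*
- **(T2)** *A non-leaf cell is the disjoint union of two halves, each of radius at most $\theta$. One has center $p$. The other has a center $x$ with $\sigma(x)=\theta/4$ and $d(p,x)\le\theta/2$. We say that the cell releases $x$. Different cells release different points.*
- **(T3)** *For $t>0$, each $p$ with $\sigma(p)\ge t$ is the center of a cell $v_t(p)$ of radius less than $4t$, which can be found in $O(\log n)$ time. These cells cover $P$.*

*Proof.* List $P$ in farthest-first order $p_1,\dots,p_n$ [10]. Put $t_1=\infty$ and $t_j=d(p_j,\{p_1,\dots,p_{j-1}\})$. This sequence is nonincreasing. Let $\sigma(p_j)$ be $t_j$ rounded down to a power of two, with $\sigma(p_1)=\infty$. This gives (T1).

For $p\ne p_1$, let $i$ be the first index with $t_i<2\sigma(p)$. One of $p_1,\dots,p_{i-1}$ is within distance $t_i$ of $p$; make it the parent of $p$. The parent has scale at least $2\sigma(p)$ and lies at distance less than $2\sigma(p)$.

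Let $c_1,\dots,c_m$ be the children of $p$, by nonincreasing scale. The cell $(p,i)$ consists of $p$ and the subtrees of $c_i,\dots,c_m$. Give it radius $4\sigma(c_i)$, which is valid by summing a geometric series. The cell $(p,m+1)=\{p\}$ has radius $0$. The halves of $(p,i)$ are $(p,i+1)$ and $(c_i,1)$, which gives (T2).

For (T3), take $v_t(p)=(p,i)$, where $i$ is the first index with $\sigma(c_i)<t$, or $m+1$ if there is none. Every point lies in $v_t(p)$ for its lowest ancestor $p$, possibly itself, of scale at least $t$. ∎

The search keeps the set $S$ of called points. Let $U$ be the $k$-th smallest value of $f$ on $S$, with $U=\infty$ if $|S|<k$. The *key* of a cell $v$ with center $p$ and radius $\theta$ is

$$\ell(v)=\max\Big\{d(q,p)-\theta,\ \ \max_{s\in S}\big[f(s)-C(d(s,p)+\theta)\big]\Big\}.\tag{2}$$

By (1) and the triangle inequality, $\ell(v)\le f(x)$ for all $x\in v$.

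> **Algorithm 1** (with parameter $0<\delta\le1/5$)
>
> Set $S=\emptyset$ and $L=0$, and activate the root. While some cell is active:
>
> 1. Choose an active cell $v$ of least key, with center $p$ and radius $\theta$. Set $L\leftarrow\max\{L,\ell(v)\}$.
> 2. If $U\le(1+\varepsilon)L$, leave the loop.
> 3. If $\theta>\delta\cdot d(p,S\cup\{q\})$, *split* $v$: deactivate it and activate its halves.
> 4. Otherwise, if $p\notin S$, call $D(q,p)$ and add $p$ to $S$.
> 5. Otherwise $\theta=0$ and $v=\{p\}\subseteq S$. Deactivate $v$.
>
> Return the $k$ points of $S$ with the smallest values of $f$.

#### 3.1.2 The main theorem

**Theorem 3.2.** *For $\varepsilon\ge0$ and $1\le k\le n$, Algorithm 1 returns a $(1+\varepsilon)$-accurate answer. Its number $K$ of calls to $D$ satisfies the following bounds.*

1. *Let $\varepsilon>0$. Suppose that a general-metric algorithm on $(P,d)$ finds a $(1+\varepsilon/4C)$-approximate nearest neighbor with at most $Q$ expected evaluations per query. Then $K\le k-1+(Q+1)/\beta$.*
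2. *If $0<\varepsilon\le C$, then $K\le k-1+(12C/\varepsilon)^\lambda$.*
3. *Let $\mu\in[0,1]$ and $\eta=\mu\varepsilon$, and let*
$$a>\frac{1+\eta}{1-\delta},\qquad b>1+2(1+\mu)(1+\delta).$$
*If some $(a,b,\eta)$-competitor has cost $T$, then $K\le k-1+(T+k)/\beta$.*

For $\varepsilon\le1$, the choice $\delta=1/5$ and $\mu=1$ permits $(a,b)=(3,6)$. With $\mu=0$ and small $\delta$, any $a>1$ and $b>3$ are permitted.

The proof needs three lemmas. The first gives correctness.

**Lemma 3.3.** *The answer is $(1+\varepsilon)$-accurate, and $L\le r$ in every iteration that passes step 2.*

*Proof.* Each of steps 3–5 acts at most $n$ times, so the loop ends. An uncalled point has been in an active cell at all times. Hence $f(x)\ge L$ for every $x\in P\setminus S$.

If the loop ends in step 2, each returned point has value at most $U$, and $U\le(1+\varepsilon)f(x)$ for every uncalled $x$. Otherwise $S=P$. In both cases the answer is accurate. Finally, if $L>r$, then all points with $f\le r$ have been called. Thus $U=r<L$, and step 2 ends the loop. ∎

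The second lemma shows that the calls are spread out.

**Lemma 3.4.** *There are a number $\Lambda\in(0,r]$ and a set $W$ of at least $K-k+1$ called points such that*

$$d(q,p)\le\Lambda/(1-\delta)\quad\text{for all }p\in W,\tag{3}$$

$$\varepsilon\Lambda<f(s)-\Lambda\le(1+\delta)\,C\,d(s,p)\quad\text{whenever }s\in W\text{ is called before }p\in W.\tag{4}$$

*Proof.* Let $\Lambda$ be the value of $L$ at the last call. By Lemma 3.3, $\Lambda\le r$. When $p$ is called, its cell has key at most $\Lambda$. Its radius satisfies $\theta\le\delta d(q,p)$, and $\theta\le\delta d(s,p)$ for every earlier $s$. Substituting in (2) gives (3), which implies $\Lambda>0$, and the right half of (4).

Just before the last call, $U>(1+\varepsilon)\Lambda$. So at most $k-1$ of the earlier points have $f\le(1+\varepsilon)\Lambda$. Remove these from the final set $S$ to obtain $W$. ∎

The third lemma turns such a set into a lower bound.

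**Definition 3.5.** Put $\tau=r/(1+\eta)$. A set $W\subseteq P$ is an *$(a,b,\eta)$-obstruction* if $d(q,p)<a\tau$ for all $p\in W$, and

$$\min\{f(p),f(p')\}-\tau<\tfrac{b-1}{2}\,C\,d(p,p')\qquad\text{for all distinct }p,p'\in W.$$

**Lemma 3.6.** *If $W$ is an $(a,b,\eta)$-obstruction, every $(a,b,\eta)$-competitor has cost at least $\beta|W|-k$.*

*Proof.* Choose $w\in(0,\tau)$ so close to $\tau$ that the inequalities of Definition 3.5 hold with $w$ in place of $\tau$. For each $p\in W$ we construct a set $Z_p$ with $p\in Z_p$ and $q\notin Z_p$, and a metric $D_p$, such that

$$d/a\le D_p\le bCd,\qquad D_p=D\text{ on pairs avoiding }Z_p,\qquad D_p(q,p)\le w.\tag{5}$$

If $f(p)\le w$, take $Z_p=\{p\}$ and $D_p=D$. Otherwise let

$$Z_p=\{x\in X:\ w+bC\,d(p,x)<f(x)\}.$$

Give the pair $\{q,p\}$ weight $w$. Give every other pair meeting $Z_p$ weight $bCd$, and the remaining pairs weight $D$. Let $D_p$ be the resulting shortest-path distance. All weights lie between $d/a$ and $bCd$; for $\{q,p\}$ this holds because $d(q,p)/a<w<f(p)$. Hence $D_p$ is a metric within the same bounds, and $D_p(q,p)\le w$.

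Now let $x,y\notin Z_p$. The direct edge gives $D_p(x,y)\le D(x,y)$. Conversely, consider a simple path between $x$ and $y$. Every edge except $\{q,p\}$ weighs at least its $D$-length. If the path uses $\{q,p\}$, follow it from $q$ through $p$ to the next vertex $z$ outside $Z_p$. This subpath weighs at least

$$w+bC\,d(p,z)\ge f(z)=D(q,z).$$

So the whole path weighs at least $D(x,y)$, which proves (5).

Next we show that the sets $Z_p$ are disjoint. Sets of the second kind contain only points with $f>w$, so they miss the singletons of the first kind. Suppose that two sets $Z_p,Z_{p'}$ of the second kind share a point $x$, and put $H=f(x)-w$. Both $Cd(p,x)$ and $Cd(p',x)$ are less than $H/b$. Therefore

$$\min\{f(p),f(p')\}-w>H-\frac Hb=\frac{b-1}{2}\cdot\frac{2H}{b}\ge\frac{b-1}{2}\,C\,d(p,p'),$$

contrary to the choice of $w$.

An output avoiding $Z_p$ omits $p$ and contains a point whose $D_p$-distance from $q$ is at least $r>(1+\eta)w$. It is therefore incorrect for $D_p$. Apply Lemma 2.3, noting that an output meets at most $k$ of the sets. ∎

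*Proof of Theorem 3.2.* Correctness is Lemma 3.3. Take $W$ and $\Lambda$ from Lemma 3.4, and put

$$h=\frac{5\Lambda}{4},\qquad g=\frac{5\varepsilon\Lambda}{12C}=\frac{\varepsilon h}{3C}.$$

By (3), (4) and $\delta\le1/5$, the points of $W$ are within $d$-distance $h$ of $q$ and are pairwise more than $2g$ apart.

*Part 1.* For $s\in W$, define the following functions on $P$:

$$F_0(x)=\max\{h+g,\ d(q,x)\},\qquad F_s(x)=\min\{F_0(x),\ h+d(s,x)\}.$$

Each is positive, is 1-Lipschitz under $d$, and is at least $d(q,\cdot)$. So each satisfies $|F(x)-F(y)|\le d(x,y)\le F(x)+F(y)$, and is the distance function of a valid single-metric query.

The sets $Z_s=\{x\in P:d(s,x)<g\}$ are disjoint. Outside $Z_s$ we have $F_s=F_0\ge h+g>(1+\varepsilon/4C)h$, whereas $F_s(s)=h$. Lemma 2.3 gives $\beta|W|\le Q+1$.

*Part 2.* The set $W$ lies in a ball of radius $2h$ about any of its points. This ball is covered by $(4h/g)^\lambda=(12C/\varepsilon)^\lambda$ balls of radius $g$. Each contains at most one point of $W$.

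*Part 3.* We check that $W$ is an obstruction. By (3), $d(q,p)\le r/(1-\delta)<a\tau$. Also $\tau\ge\Lambda/(1+\eta)\ge\Lambda-\mu\varepsilon\Lambda$. If $s\in W$ is called before $p\in W$, then (4) gives

$$f(s)-\tau\le(1+\mu)(f(s)-\Lambda)\le(1+\mu)(1+\delta)\,C\,d(s,p)<\tfrac{b-1}{2}\,C\,d(s,p).$$

Lemma 3.6 now gives $\beta|W|\le T+k$. ∎

### 3.2 Arbitrary proxy indices and LSH

#### 3.2.1 Preliminaries for the reduction

From now on $k=1$, so step 5 never occurs: a called singleton has key at least $U$.

In high dimensions, Algorithm 1 may spend linear time splitting large cells. We skip these cells using any data structure $\mathtt{Alg}$ for $c$-approximate nearest neighbors under $d$. Suppose that it uses space $S_{\mathtt{Alg}}(m)\ge m$ and query time $Q_{\mathtt{Alg}}(m)$ on $m$-point subsets of $P$. Assume that $S_{\mathtt{Alg}}(m)/m$ and $Q_{\mathtt{Alg}}(m)$ are nondecreasing.

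Sort $P$ by nonincreasing $\sigma$ and build a balanced binary tree on this order. At each node, store a copy of $\mathtt{Alg}$ for the points below it. This takes $O(S_{\mathtt{Alg}}(n)\log n)$ space.

The procedure $\mathrm{Report}(t,R')$ lists all $p$ with $\sigma(p)\ge t$ and $d(q,p)\le R'$. It starts at the maximal nodes inside the prefix $\{\sigma\ge t\}$, of which there are $O(1)$ per level. At a visited node it queries $\mathtt{Alg}$ with $q$. If the answer is farther than $cR'$, the node has no point within $R'$ and is abandoned. Otherwise the procedure visits both children or, at a leaf, tests the point.

> **Algorithm 2.** Query $\mathtt{Alg}$ on $P$ to obtain $x_0$, and set $R=d(q,x_0)/c$. Run Algorithm 1 with two changes.
>
> - Instead of the root, activate a permanent dummy item with key $R$. When it is chosen and step 2 is passed, *expand*: put $t=\delta R/4$, activate $v_t(p)$ for each $p$ in $\mathrm{Report}(t,(1+2\delta)R)$, and set $R\leftarrow(1+\delta)R$.
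> - In expansions and splits, skip any cell that has been activated before.
>
> In the *light variant*, a cell with center $p$ uses $S\cap\{p\}$ in place of $S$, both in (2) and in step 3.

#### 3.2.2 The main theorem

**Theorem 3.7.** *Put $a=(1+\varepsilon)(1+3\delta)c$, $b=29c/\delta$ and $G=1+\log_{1+\delta}(cC)$. Let $M$ be the largest size of an $(a,b,\varepsilon)$-obstruction, so that $M\le(T+1)/\beta$ for every $(a,b,\varepsilon)$-competitor of cost $T$. Both versions of Algorithm 2 return a $(1+\varepsilon)$-approximate nearest neighbor under $D$ with $K\le M$ calls. Moreover:*

1. *Algorithm 2 obeys all bounds of Theorem 3.2 and runs in time $O\big(GM(Q_{\mathtt{Alg}}(n)\log n+K)\big)$.*
2. *If $Q_{\mathtt{Alg}}(m)\le Q_0m^\rho$ with $0\le\rho\le1$, the light variant runs in time $O(GQ_0M^{1-\rho}n^\rho\log n)$.*

We charge all work to one obstruction. With $\tau=r/(1+\varepsilon)$, let

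$$W^*=\big\{x\in P:\ d(q,x)\le(1+2\delta)cr,\quad f(x)-\tau\le(14c/\delta)\,C\sigma(x)\big\}.$$

We have $(1+2\delta)cr<a\tau$ and $14c/\delta<(b-1)/2$. By (T1), $W^*$ is therefore an $(a,b,\varepsilon)$-obstruction, and $|W^*|\le M$.

**Lemma 3.8.** *In both versions:*

- *(i) $L\le r$ at all times, and there are at most $G$ expansions.*
- *(ii) During an expansion, every $x$ with $\sigma(x)\ge t$ and $d(q,x)\le c(1+2\delta)R$ belongs to $W^*$.*
- *(iii) Every point released by a split belongs to $W^*$.*

*Proof.* (i) Every point of a cell that has ever been activated lies in a currently active cell. This follows by induction on cell size, since both halves of a split cell have been activated.

We claim that every $x\in P$ with $d(q,x)<R$ lies in an active cell. Initially there is no such $x$. In an expansion, (T3) places any $x$ with $d(q,x)<(1+\delta)R$ in a cell $v_t(p)$ of radius less than $\delta R$. Then $d(q,p)<(1+2\delta)R$, so $p$ is reported, which proves the claim.

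It follows that some active item always has key at most $r$. Hence $L\le r$, and each expansion starts with $R\le r$. The initial value $R_0$ satisfies $r\le f(x_0)\le cCR_0$, which bounds the number of expansions.

(ii) We have $R\le r$ and $f(x)\le Cc(1+2\delta)R\le5.6(c/\delta)C\sigma(x)$.

(iii) Every activated cell has radius at most $\delta r$. Let a split cell have center $p$ and radius $\theta$, and let it release $x$. By (2) and (T2),

$$d(q,x)\le L+3\theta/2\le(1+2\delta)r.$$

By step 3, some $s\in S\cup\{q\}$ has $d(s,p)<\theta/\delta$, and if $s\ne q$ then $s$ is used in the key of this cell. We claim that $f(s)-\tau\le2C(d(s,p)+\theta)$. For $s=q$ this is clear. For $s\in S$, step 2 gives $f(s)-L>\varepsilon L$, and (i) gives $\tau\ge L-\varepsilon L$. Thus $f(s)-\tau\le2(f(s)-L)$, and (2) proves the claim. Consequently

$$f(x)-\tau\le2C\Big(\frac\theta\delta+\theta\Big)+C\Big(\frac\theta\delta+\frac\theta2\Big)\le\frac{3.5\,C\theta}{\delta}=\frac{14\,C\sigma(x)}{\delta}.\qquad∎$$

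*Proof of Theorem 3.7.* The search makes finitely many expansions, splits and calls. By (i), it ends with $U\le(1+\varepsilon)r$. The proof of Lemma 3.4 uses only the keys (2), the rules for stopping and calling, and the monotonicity and bound $L\le r$. So Theorem 3.2 carries over to Algorithm 2.

By (ii) and (iii), every activated cell has its center in $W^*$, and hence $K\le M$. Each expansion activates at most $M$ cells. There are at most $M$ splits, because they release distinct points. In total, $O(GM)$ cells are activated.

Keep these cells in a heap, storing $d(p,S\cup\{q\})$ with each. Activating a cell costs $O(K+\log n)$. After each call, update all cells and rebuild the heap in $O(GM)$ time. The total is $O(GM(K+\log n))$. In the light variant each key changes at most once, so the total is $O(GM\log n)$.

By (ii), every node that Report visits and does not abandon contains a point of $W^*$. So Report visits $O(\min\{M,2^j\})$ nodes at depth $j$, and one expansion costs

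$$O\Big(\sum_{j\le\lceil\log_2n\rceil}\min\{M,2^j\}\;Q_{\mathtt{Alg}}(\lceil n/2^j\rceil)\Big).$$

This gives part 1. For part 2, use $\min\{M,2^j\}\le M^{1-\rho}2^{j\rho}$ and $M\le n$. ∎

The structure $\mathtt{Alg}$ may be randomized with constant success probability. Its $O(n)$ copies are only ever queried at $q$. Repeating each $O(\log n)$ times and keeping the closest answer makes all of them correct with probability $1-1/n$. We give two instantiations, both with $\delta=1/5$.

**LSH.** Fix $c>1$ and $\rho\in(1/c^2,1)$. Euclidean $c$-approximate nearest neighbor search is possible with space $\tilde O(n^{1+\rho})$ and query time $\tilde O(n^\rho)$ [1, 11]. For a Euclidean proxy, the light variant therefore uses space $\tilde O(n^{1+\rho})$ and time $\tilde O(M^{1-\rho}n^\rho)$, with at most $M$ calls to $D$. Here $\tilde O$ hides factors polynomial in the ambient dimension, $\log n$ and $\log C$. The exponent $\rho$ depends on neither $C$ nor $\varepsilon$.

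**Doubling metrics.** Har-Peled and Mendel [12, Theorem 4.4] achieve $c=2$ with space $2^{O(\lambda)}n$ and query time $2^{O(\lambda)}\log n$. Subsets of $P$ have dimension at most $2\lambda$. An obstruction lies within distance $a\tau$ of $q$, and its points are more than $2\varepsilon\tau/((b-1)C)$ apart. So for $0<\varepsilon\le1$ we have $M\le O(C/\varepsilon)^\lambda$. Algorithm 2 then makes at most $(12C/\varepsilon)^\lambda$ calls in total time $(2C/\varepsilon)^{O(\lambda)}\log^2n$, whatever the aspect ratio.

## 4 Lower bounds

In this section, an *algorithm* returns a $(1+\varepsilon)$-approximate nearest neighbor with probability at least $2/3$ whenever (1) holds. Its space and proxy evaluations are unrestricted. We assume $C>1+\varepsilon$, since otherwise the nearest neighbor under $d$ is already correct.

**Theorem 4.1.** *Even if $D$ is known in advance on $P\times P$, every algorithm makes, in expectation on some input,*

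1. *at least $\frac23(C/\varepsilon)^\lambda-1$ calls, with $P$ of doubling dimension at most $\lambda$, for any integer $\lambda\ge1$ and any $\varepsilon>0$;*
2. *at least $\frac23n-1$ calls, with $d$ Euclidean of dimension $O(\log n)$.*

*Proof.* Suppose that $d(q,x)=1$ for all $x\in P$ and that all distances within $P$ exceed $\varepsilon/C$. Choose $\gamma>\varepsilon$ with $\gamma\le C-1$ and $\gamma\le Cd(x,y)$ for all distinct $x,y\in P$. Put

$$D_0(x,y)=\min\{Cd(x,y),\,2+\gamma\},\qquad D_0(q,x)=1+\gamma\qquad(x,y\in P).$$

For $z\in P$, let $D_z$ equal $D_0$ except that $D_z(q,z)=1$. These are metrics, because their distances within $P$ lie in $[\gamma,2+\gamma]$. They satisfy (1), because $d\le2$ and $1+\gamma\le C$. They agree on $P\times P$, so only calls involving $q$ matter. The only correct answer for $D_z$ is $z$. By Lemma 2.3, the algorithm makes at least $\frac23n-1$ expected calls on $D_0$.

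For part 1, let $P$ consist of all strings of length $h=\lceil\log_2(C/\varepsilon)\rceil$ over $2^\lambda$ letters. Two distinct strings are at distance $2^{-j}$, where $j$ is the length of their longest common prefix. Balls are the sets with a given prefix, so the doubling dimension is at most $\lambda$. The smallest distance is $2^{1-h}>\varepsilon/C$, and $n\ge(C/\varepsilon)^\lambda$.

For part 2, take $q=0$ and $n$ unit vectors in $\mathbb R^{O(\log n)}$ at pairwise distance at least $1$. ∎

Part 2 shows that the literal analogue of the theorem of [20] fails for LSH. Next we show that competitors must be required to tolerate extra distortion, as they are in Theorem 3.2.

**Theorem 4.2.** *Suppose that either (i) $a\le1+\eta$, or (ii) $a\le1.3$, $b<3$, $\varepsilon\le0.1$ and $C$ is large enough in terms of $b$. Then for arbitrarily large $n$, every algorithm makes $\Omega(n)$ expected calls on some input where an error-free $(a,b,\eta)$-competitor has cost at most $2$.*

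*Proof.* We first record an averaging argument. Suppose that on a metric $D_0$, the algorithm touches or outputs at least $2N/3$ of $N\ge12$ specified points, in expectation. With probability at least $1/2$ it reaches $N/3$ of them, and so makes at least $N/8$ calls. Suppose also that there are distinct points $y_1,\dots,y_N$ and metrics $D_1,\dots,D_N$, where $D_j$ differs from $D_0$ only on pairs containing $y_j$. The first $\lfloor N/8\rfloor$ calls touch at most $N/4$ of the $y_j$. So for a random $j$, the run on $D_j$ makes at least $\lfloor N/8\rfloor$ calls with probability at least $3/8$.

(i) Apply this to the metrics in part 2 of Theorem 4.1. The competitor for $D_z$ calls $(q,z)$. If the value is $1$, it returns $z$, which is valid because all distances from $q$ are at least $1/a$. Otherwise it scans $P$.

(ii) We may assume $b>2$. Let $P=\{o,x_1,\dots,x_N,y_1,\dots,y_N\}$. Put $u=0.4C$ and $\phi=1+(b-2)u$, with $C$ so large that $1.3\le\phi\le u$. Let $d$ and $D_0$ be the shortest-path metrics of the following graphs.

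| Edge (for all $i,j$) | $qo$ | $qx_i$ | $qy_j$ | $x_iy_j$ |
|---|---|---|---|---|
| Length for $d$ | $1$ | $0.9$ | absent | $0.4$ |
| Length for $D_0$ | $1$ | absent | $\phi$ | $u$ |

Obtain $D^i$ from $D_0$ by adding the edge $qx_i$ with length $0.9$. Obtain $D_j$ from $D_0$ by deleting the edge $qy_j$. All these metrics satisfy (1). Indeed, each of their edges is at least as long as the $d$-distance between its ends. Each edge of the graph for $d$ is stretched by at most $C$, since $\phi+u\le0.8C$.

The metric $D^i$ agrees with $D_0$ away from $x_i$, because a path $q,x_i,y_j$ is longer than the edge $qy_j$. Its only correct answer is $x_i$. So Lemma 2.3 gives the first hypothesis of the averaging argument. The metric $D_j$ agrees with $D_0$ away from $y_j$, because a path through $y_j$ can use another $y_{j'}$. This gives the second hypothesis.

The competitor for $D_j$ calls $(q,o)$ and $(q,y_j)$, expecting the values $1$ and $\phi+2u=1+bu$. Any permitted metric $D'$ with these values has $D'(q,x_i)\ge1+bu-0.4bC=1$ and $D'(q,y_i)\ge1.3/a\ge1$ for all $i$. So the competitor returns the exact nearest neighbor $o$. If it sees other values, it scans $P$. ∎

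## A Analysis without proxy distances to the query

Here the search may use $d$ within $P$ but sees $q$ only through $D$. We count only calls to $D$. Both bounds adapt single-metric arguments of Krauthgamer and Lee [14].

**Theorem A.1.** *For $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximate nearest neighbor can be found in this model with at most*

$$(16C)^\lambda\log_2n+(8C/\varepsilon)^\lambda+1$$

*calls. Conversely, let $C\ge2$ be a power of two, let $\lambda,h\ge1$ be integers, and let $n=C^{\lambda h}$. Success probability $2/3$ then requires, in the worst case, a number of calls at least*

$$\frac{(C^\lambda-1)\log n}{2\lambda\log C}.$$

*Proof.* *Upper bound.* Let $p^*$ be a nearest neighbor, and let $U$ be the least value of $f$ seen so far. We keep a set $A$, initially $P$, such that $p^*\in A$ or $U\le2r$.

While $|A|\ge2$, take a ball $B(x,t)$ of least radius containing more than half of $A$. Then $t>0$. Cover it by at most $(16C)^\lambda$ balls of radius $t/8C$, and call their centers. Let $y$ be the center with the least value of $f$.

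- If $f(y)\le t/4$, then $d(y,p^*)\le f(y)+r\le t/2$. Replace $A$ by $A\cap B(y,t/2)$. By the minimality of $t$, at most half of $A$ remains.
- Otherwise replace $A$ by $A\setminus B(x,t)$, which also leaves at most half. If this removes $p^*$, then $f(y)\le r+t/8<r+f(y)/2$, so $U\le2r$.

After at most $\log_2n$ rounds, call the remaining point of $A$, if any. The best point $y$ seen so far now has $f(y)=U\le2r$, and $p^*\in B(y,2U)$. Cover this ball by at most $(8C/\varepsilon)^\lambda$ balls of radius $\varepsilon U/2C$, and call their centers. One center has $f\le r+\varepsilon U/2\le(1+\varepsilon)r$.

*Lower bound.* Write $C=2^m$, and use the string metric of Theorem 4.1 with length $mh$. For strings whose longest common prefix has length $j$, put $D=C^{-\lfloor j/m\rfloor}$. This is an ultrametric satisfying (1). In both metrics, attach $q$ to a uniformly random $z\in P$ by a pendant edge so short that $z$ is the only correct answer.

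View each string as $h$ blocks over an alphabet of size $C^\lambda$. A call $D(q,x)$ reveals only how many initial blocks $x$ shares with $z$. It can be simulated by tests of the form "does the first undetermined block of $z$ equal $\alpha$?", with at most one negative answer. Confirming a correct output needs no negative answer.

Consider any strategy that never repeats a test and continues until $z$ is confirmed. Its numbers of negative answers on the $h$ blocks are independent and uniform on $\{0,\dots,C^\lambda-1\}$. By symmetry, their sum is at least $h(C^\lambda-1)/2$ with probability at least $1/2$. An algorithm that always makes fewer calls therefore succeeds with probability at most $1/2$. ∎
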